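# Minimum Separation in Cover Trees via Nested Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian process approximations benefit from inducing points that are far from one another and close to the data. Terenin et al. (2024) compute such points with a breadth-first cover tree, and their main theorem states that the construction achieves both properties at every level in near-linear time. We give a short, self-contained proof. We attach to each node a ball which contains everything the node owns and every region it searches. Two nodes are neighbors exactly when their balls meet, so each local search returns the same answer as an exhaustive one, and the guarantees reduce to those of greedy selection. The proof covers both optional steps of the algorithm and removes one packing factor from the running time. We also show that the neighbor radius in the published pseudocode, taken literally, is slightly too small: separation can then fail at the last level, while all other claims still hold.

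## 1 Introduction

Inducing point methods replace a Gaussian process's kernel matrix with a smaller one, whose conditioning depends on where the inducing points are placed. Points that nearly coincide make this matrix nearly singular, and points far from the data summarize it poorly. Terenin et al. (2024) address both problems with a variant of the *cover tree* of Beygelzimer et al. (2006). Their main theorem, stated in their Section 3.2 and proven in their Appendix C, gives its separation, spatial resolution, and running time.

The algorithm is fast because each node consults only a short list of neighbors. The central question in its analysis is therefore: why do these local searches *miss nothing*? The original proof first shows that the lists are complete, by estimating the distance between two parents and solving a linear recurrence. It then obtains spatial resolution by another induction, and separation by a second distance estimate and a contradiction. Two packing lemmas follow, from which the operation count is left to the reader.

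Neighbor lists have a long history in hierarchies of nets (Krauthgamer and Lee, 2004; Gao et al., 2006; Har-Peled and Mendel, 2006). The simplest analyses we know are those of Jahanseir and Sheehy (2018) and Chubet et al. (2024). The former show that parents of neighbors are neighbors (their Lemma 7), then justify the remaining searches by further distance estimates (their Lemma 9). The latter check that each operation preserves a cell invariant and a neighbor invariant. Recent top-down constructions include Höckendorff et al. (2026, Lemma 2.8) and Arya et al. (2026, Lemma 2.6). These works analyze different algorithms, and do not give the theorem considered here.

Our ingredients are standard. Greedy selection and packing bounds appear throughout this literature. So does the fact that an enlarged ball around a node contains its descendants (Beygelzimer et al., 2006; Jahanseir and Sheehy, 2018, Lemma 4). Discarding pairs of nodes by comparing bounding regions is the principle behind dual-tree algorithms (Gray and Moore, 2000; Curtin et al., 2015). What we add is the observation that, in this algorithm, one ball per node bounds what the node owns, bounds what it searches, and determines its neighbors.

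We make three contributions. We (i) prove the theorem with one induction and one inclusion of balls, which replaces the recurrence and all of the separate distance estimates. We (ii) count the operations explicitly, saving a packing factor. Lastly, we (iii) determine which claims hold for the neighbor radius as literally printed, and give a four-point counterexample to the one that does not.

## 2 Inducing Points and Cover Trees

### 2.1 Separation, Spatial Resolution, and Packing

Let $\boldsymbol x=(x_1,\dots,x_N)$ be data in $\mathbb R^d$, with repeated entries treated as different data points. Write $B(z,r)$ for the closed Euclidean ball with center $z$ and radius $r$.

**Definition 1.** The *separation* and *spatial resolution* of $\boldsymbol z=(z_1,\dots,z_M)$ are
$$
\operatorname{sep}(\boldsymbol z)=\min_{i\ne j}\|z_i-z_j\|,
\qquad
\operatorname{res}_{\boldsymbol x}(\boldsymbol z)=\max_i\min_j\|x_i-z_j\|,
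$$
where $\operatorname{sep}(\boldsymbol z)=\infty$ if $M=1$.

**Definition 2.** The *external packing number* $P^{\delta}_{B(r)}$ is the largest number of points in a ball of radius $r$ whose pairwise distances exceed $\delta$.

This is the definition given in Appendix A of Terenin et al. (2024) and used in their packing lemmas. Their theorem paraphrases it using disjoint balls of radius $\delta$, a reading which changes the bounds only by a factor depending on $d$.

### 2.2 The Algorithm

Let $\bar x$ be the mean of the data, and let $d_{\max}=\max_i\|x_i-\bar x\|$. For a target resolution $\varepsilon>0$, set
$$
L=\left\lceil\log_2\frac{d_{\max}}{\varepsilon}\right\rceil+1,
\qquad
R_\ell=2^{L-\ell}\varepsilon\quad(\ell=1,\dots,L),
$$
taking $L=1$ if $d_{\max}\le\varepsilon$. Thus $R_1\ge d_{\max}$ and $R_L=\varepsilon$.

Each node $v$ has a location $z_v$, assigned data $\mathcal A(v)$, and a list $\mathcal N(v)$ of neighbors at its own level. We write $\boldsymbol z_\ell$ for the locations at level $\ell$. The *candidates* $\mathcal C(p)$ of a node $p$ are the children, created so far, of the nodes in $\mathcal N(p)$. A parameter $s$, discussed below, sets the neighbor radius.

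**Algorithm 1** (Terenin et al., 2024).

1. Let level $1$ consist of a root $o$ with $z_o=\bar x$, $\mathcal A(o)=\boldsymbol x$, and $\mathcal N(o)=\{o\}$.
2. For $\ell=2,\dots,L$, set $R=R_\ell$ and perform lines 3–9. Then return $\boldsymbol z_L$.
3. For every node $p$ at level $\ell-1$, initialize its *unclaimed data* $\mathcal U(p)=\mathcal A(p)$.
4. For each such $p$ in turn, repeat lines 5–7 while $\mathcal U(p)\ne\emptyset$.
5. Pick any $\zeta\in\mathcal U(p)$ and set $z=\zeta$.
6. *Optional averaging.* Let $\zeta'$ be the mean of $\mathcal U(p)\cap B(\zeta,R)$. If no node of $\mathcal C(p)$ lies in $B(\zeta',R)$, set $z=\zeta'$.
7. Create a child $v$ of $p$ with $z_v=z$ and $\mathcal A(v)=\emptyset$. For each $q\in\mathcal N(p)$, move the points of $\mathcal U(q)\cap B(z_v,R)$ from $\mathcal U(q)$ to $\mathcal A(v)$.
8. Once all parents are processed, give each new node $v$, with parent $p$, the list $\mathcal N(v)=\{w\in\mathcal C(p):\|z_v-z_w\|\le 4R-2s\}$.
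9. *Optional Voronoi step.* For each $p$ at level $\ell-1$ and each $x\in\mathcal A(p)$, reassign $x$ within level $\ell$ to a nearest node of $\mathcal C(p)$.

For the optional steps we follow the authors' prose, since the corresponding lines of their pseudocode contain misprints. In particular, line 6 tests the proposed average $\zeta'$, and line 9 produces a partition, with ties broken arbitrarily. We will see that it is the Voronoi partition of the entire level.

The neighbor radius needs more care. It is printed as $4(1-2^{-(L-\ell)})R_\ell$ with the root at index $0$, but $L$ has two meanings in that work.

- If $L$ in this formula is the number of levels, as in their theorem, then $s=\varepsilon$.
- If it is the index of the last level, as in their pseudocode, then $s=2\varepsilon$.
- Their separation and packing arguments work with the radius $4R_\ell$, which is $s=0$.

We prove the theorem for every $s\in[0,\varepsilon]$. For $s=2\varepsilon$ it is false, as Proposition 5 shows.

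We work in exact arithmetic. A distance evaluation, a vector operation, and an elementary list operation each count as one step. Logarithms in running times are understood to be at least one.

## 3 Cover Tree Guarantees via Nested Balls

### 3.1 Separation, Spatial Resolution, and Running Time

The proof uses one auxiliary notion.

**Definition 3.** The *halo* of a node $v$ at level $\ell$ is the ball $H(v)=B(z_v,h_\ell)$, where $h_\ell=2R_\ell-s$.

The test in line 8 says precisely that $H(v)$ meets $H(w)$. Moreover, $h_{\ell-1}=R_{\ell-1}+h_\ell$, and $s\le\varepsilon$ gives $R_\ell\le h_\ell$. By the triangle inequality, every node $p$ at level $\ell-1$ therefore satisfies
$$
B(y,R_\ell)\subseteq B(y,h_\ell)\subseteq H(p)
\qquad\text{for all } y\in B(z_p,R_{\ell-1}).
\tag{1}
$$

**Theorem 4.** *Let $\varepsilon>0$ and $0\le s\le\varepsilon$. For every dataset, and whichever optional steps are used, Algorithm 1 builds a tree with $L$ levels such that*
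$$
\operatorname{res}_{\boldsymbol x}(\boldsymbol z_\ell)\le2^{L-\ell}\varepsilon,
\qquad
\operatorname{sep}(\boldsymbol z_\ell)>2^{L-\ell}\varepsilon
\qquad(\ell=1,\dots,L).
$$
*With an absolute implied constant, the number of steps is*
$$
\mathcal O\left(P^{1}_{B(4)}\,P^{1/2}_{B(1)}\,N\log\frac{d_{\max}}{\varepsilon}\right).
$$

Since $P^1_{B(4)}\le P^{1/2}_{B(4)}$, this implies the bound $\mathcal O\big(P^{1/2}_{B(4)}(P^{1/2}_{B(1)})^2N\log\frac{d_{\max}}{\varepsilon}\big)$ of Terenin et al. (2024).

*Proof.* We show by induction that each level $\ell$ has the following properties.

- **(a)** The sets $\mathcal A(v)$ partition the data, and $\mathcal A(v)\subseteq B(z_v,R_\ell)$.
- **(b)** Distinct nodes are more than $R_\ell$ apart.
- **(c)** $w\in\mathcal N(v)$ if and only if $H(v)$ meets $H(w)$.

Properties (a) and (b) give the two inequalities. All three hold at the root. Assume them at level $\ell-1$, and write $R=R_\ell$.

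*The searches miss nothing.* Let $p$ be a node at level $\ell-1$. By (a) and convexity, its data, their averages, and hence its children lie in $B(z_p,R_{\ell-1})$. By (1), the halo $H(p)$ thus contains:

- everything $p$ *owns*, namely its data, its children, and their halos;
- every region $p$ *searches*, namely $B(\zeta',R)$ in line 6, $B(z_v,R)$ in line 7, $H(v)$ in line 8, and, for line 9, $B(x,R)$ with $x\in\mathcal A(p)$.

If a node $q$ at the same level is not in $\mathcal N(p)$, then $H(q)$ and $H(p)$ are disjoint by (c), so nothing $q$ owns meets a region $p$ searches. Lines 6–8 therefore act exactly as if $\mathcal N(p)$ were the whole of level $\ell-1$.

*Greedy selection.* It follows that each new node $v$ claims all unclaimed data in $B(z_v,R)$. This includes $\zeta$, because $z_v\in B(\zeta,R)$ by convexity. The loop thus stops after creating at most $N$ nodes, at which point (a) holds. Each new node either sits at an unclaimed data point or has passed the test in line 6. In both cases it is more than $R$ from all earlier nodes of its level, giving (b). Line 8 gives (c). Finally, by (a), the nodes nearest to $x\in\mathcal A(p)$ lie in $B(x,R)$, and hence belong to $\mathcal C(p)$. So line 9 yields a Voronoi partition of the entire level and preserves (a).

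*Cost.* The neighbors of $p$ lie in $B(z_p,4R_{\ell-1})$ and its children lie in $B(z_p,R_{\ell-1})$. By (b) at levels $\ell-1$ and $\ell$, each $p$ has at most $P^1_{B(4)}$ neighbors and $P^{1/2}_{B(1)}$ children. Hence $\mathcal C(p)$ has at most $\kappa=P^1_{B(4)}P^{1/2}_{B(1)}$ elements, and can be traversed in $\mathcal O(\kappa)$ steps.

Each new node and each data point causes $\mathcal O(1)$ traversals of a neighbor or candidate list. The remaining work is the scanning of unclaimed data in lines 6 and 7. A point of $\mathcal U(q)$ is scanned at most twice per new node, and only if that node's parent $p$ has $q\in\mathcal N(p)$. Since (c) is symmetric, such nodes belong to $\mathcal C(q)$, so there are at most $\kappa$ of them. Each level therefore costs $\mathcal O(\kappa N)$ steps, and there are $L$ levels. ∎

### 3.2 The Printed Neighbor Radius

For $s=2\varepsilon$, the halos at the last level have radius zero, so the first inclusion in (1) fails there. The algorithm itself can fail at the same place.

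**Proposition 5.** *Let $s=2\varepsilon$. All conclusions of Theorem 4 hold, except possibly separation at level $L$. At that level, the ratio $\operatorname{sep}(\boldsymbol z_L)/\varepsilon$ can be arbitrarily small, even for four points on a line and without the optional steps.*

*Proof.* Appendix A. ∎

The original separation argument needs parents at distance up to $\frac52R_{\ell-1}$ to be neighbors. For $\ell=L$ this distance is $5\varepsilon$, whereas $s=2\varepsilon$ gives a neighbor radius of only $4\varepsilon$. Changing the exponent $L-\ell$ to $L-\ell+1$ in the pseudocode gives $s=\varepsilon$ and restores the full theorem.

## 4 Conclusion

We have derived the guarantees of the cover tree inducing point algorithm from one inclusion of balls. A node's halo contains both what it owns and what it searches, so nodes with disjoint halos cannot affect each other. Every level is then an ordinary greedy net, and the running time follows by counting candidates. The same inclusion handles averaging and Voronoi repartitioning, and identifies the small correction needed in the published neighbor radius.

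## Appendix A: Separation at the Last Level

Here we prove Proposition 5.

*The claims that hold.* The case $L=1$ is immediate, so let $L\ge2$. The proof of Theorem 4 uses $s\le\varepsilon$ only to obtain $R_\ell\le h_\ell$, that is, $s\le R_\ell$. For $s=2\varepsilon$ this holds whenever $\ell<L$, so the proof applies unchanged to those levels.

Now consider level $L$. Every parent $p$ belongs to $\mathcal N(p)$, so each of its children claims all points of $\mathcal U(p)$ within distance $\varepsilon$, including $\zeta$. The loop therefore creates at most $N$ nodes, and ends with every data point within $\varepsilon$ of one of them.

Children of the same parent are more than $\varepsilon$ apart, since each either sits at a point its earlier siblings left unclaimed or has been tested against them in line 6. They lie in $B(z_p,2\varepsilon)$, so there are at most $P^{1/2}_{B(1)}$ of them. The operation count needs only these facts and properties (a)–(c) at level $L-1$, so it still applies. Line 9 moves no nodes, and it is well defined because, by symmetry, the node that claimed $x\in\mathcal A(p)$ belongs to $\mathcal C(p)$.

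*The counterexample.* Let $\varepsilon=1$ and $0<\delta<\frac12$, and take
$$
\boldsymbol x=(-2-\delta,\ \ 2+\delta,\ \ -\delta,\ \ \delta).
$$
In line 5, always pick the first available point in this order. We have $\bar x=0$ and $d_{\max}=2+\delta$, so $L=3$ and $(R_1,R_2,R_3)=(4,2,1)$.

Level 2 consists of a node at $-2-\delta$ with data $\{-2-\delta,-\delta\}$, and a node at $2+\delta$ with data $\{2+\delta,\delta\}$. Their distance $4+2\delta$ exceeds the neighbor radius $4R_2-4\varepsilon=4$, so they are not neighbors.

At level 3, each parent therefore sees only its own two data points. These are at distance $2>R_3$, so both become nodes. The output contains both $-\delta$ and $\delta$, and $\operatorname{sep}(\boldsymbol z_3)=2\delta$, which tends to zero with $\delta$. ∎
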